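\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obs}{\mathbf{C}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Sharp stability estimates for initial data]{Sharp stability estimates for initial data under analyticity or resolvent bounds and application to the Ornstein--Uhlenbeck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of initial data, bounded in the domain of the power $\epsilon>0$ of the generator, for final state observable systems. For a semigroup that is analytic and exponentially bounded on a closed sector of half-angle $\psi$, we prove logarithmic stability with exponent $2\psi\epsilon/\pi$. This improves a theorem of Ait Ben Hassi, Chorfi and Maniar. The exponent increases by $\epsilon/\beta$ if the system is observable in small times $t$ with cost $\exp(ct^{-\beta})$. We then replace analyticity by a subexponential resolvent bound on one or several rays of the left half-plane. The rate is then governed by the widest gap between the rays and by the growth of the resolvent. Contraction semigroups on Hilbert spaces attain our rates in the analytic class and in the classes of polynomial and stretched exponential resolvent growth. For the non-degenerate Ornstein--Uhlenbeck equation observed on a thick set that is not dense, the best exponent is $2\epsilon$.
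\end{abstract}

\maketitle

\section{Introduction}
Let $X,Y$ be complex Banach spaces, let $A$ generate a $C_0$-semigroup $(\e^{tA})_{t\ge0}$ on $X$, and fix $\theta>0$. We observe the solution of
\begin{equation}\label{sys}
u'(t)=Au(t),\quad 0<t\le\theta,\qquad u(0)=u_0,
\end{equation}
through an operator $\Obs\in\mathcal L(D(A),Y)$. It is assumed to be admissible, which means that $u_0\mapsto\Obs u$ extends to a bounded map from $X$ to $L^2(0,\theta;Y)$. We write final state observability in the form
\begin{equation}\label{obs}
\|u(t)\|\le\kappa(t)\|\Obs u\|_{L^2(0,t;Y)}\qquad\text{for all } u_0\in X,\text{ whenever }\kappa(t)<\infty,
\end{equation}
where the cost $\kappa\colon(0,\theta]\to[1,\infty]$ satisfies $\kappa(\theta)<\infty$. For $0<\beta<\infty$, we say that $(\mathrm O_\beta)$ holds if one can take $\kappa(t)=\exp(c_*t^{-\beta})$ with some $c_*>0$. The weakest case, where $\kappa(t)=\infty$ for $t<\theta$, is observability in time $\theta$ alone. We denote it by $(\mathrm O_\infty)$ and set $1/\infty=0$.

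\textbf{Inverse initial data problem.}
Fix $\lambda_0>0$ larger than the growth bound of the semigroup. For $\epsilon,M>0$, put
\[
X_\epsilon=D((\lambda_0-A)^\epsilon),\quad \|x\|_\epsilon=\|(\lambda_0-A)^\epsilon x\|,\quad
\mathcal I_{\epsilon,M}=\{x\in X_\epsilon:\|x\|_\epsilon\le M\}.
\]
We ask for the best bound on $\|u_0\|$, as $L\to\infty$, under the conditions
\begin{equation}\label{data}
u_0\in\mathcal I_{\epsilon,M},\qquad \|\Obs u\|_{L^2(0,\theta;Y)}\le M\e^{-L}.
\end{equation}
A bound of order $L^{-a}$ is called logarithmic stability with exponent $a$.

Garc\'ia and Takahashi \cite{GT} deduced logarithmic stability from $(\mathrm O_\infty)$ for self-adjoint dissipative generators. Ait Ben Hassi, Chorfi and Maniar \cite{ACM} extended this to analytic semigroups of angle $\psi$, by means of Miller's convexity inequality \cite{Mi} and a lower bound for the harmonic function in it. For $0<\epsilon<1$ and $\phi=\pi/(2\psi)$, their main theorem gives the exponents
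\begin{equation}\label{old}
\frac{s}{p\phi},\qquad 1<p<\frac1{1-\epsilon},\quad 0<s<1-\frac1p .
\end{equation}
These are always below $1/(4\phi)$, and below $\epsilon(1-\epsilon)/\phi$ when $\epsilon\le1/2$. Later developments are surveyed in \cite{Ch}. When the whole state $u(\theta)$ is measured, convergence rates for regularization methods are also available \cite{CHZ,PP}. In particular, Plato and Plato \cite{PP} obtain the exponent $\epsilon/2$ for $\psi>\pi/4$ and $\epsilon\in\{1,2\}$. For the heat equation, it is known from the work of Fern\'andez-Cara and Zuazua \cite{FZ} and of Phung \cite{Ph} on the cost of approximate controllability that observation in short times improves the rate. We use that idea below.

Without analyticity, even uniqueness may fail. Lasiecka, Renardy and Triggiani \cite{LRT} proved that $\e^{tA}$ is injective if the resolvent is bounded far out on two conjugate rays of the open left half-plane. Renardy \cite{Re1,Re2} showed that a bound $C\exp(|\lambda|^\gamma)$, $\gamma<1$, on one such ray is enough. These criteria have been applied to thermoelastic plates, linearized compressible flow and waves with absorbing boundary conditions. They are qualitative, and we know of no corresponding stability theorem.

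Our main result, Theorem~\ref{main}, improves the theorem of \cite{ACM} in three ways.
\begin{itemize}
\item Under the same hypotheses, \eqref{old} is replaced by $\epsilon/\phi$, for every $\epsilon>0$.
\item The cost in small times is taken into account. Under $(\mathrm O_\beta)$ the exponent becomes $\epsilon(1/\phi+1/\beta)$.
\item Analyticity can be replaced by hypothesis (R) of Section~\ref{sec2}, a subexponential resolvent bound on finitely many rays. This makes the criteria of \cite{LRT,Re1,Re2} quantitative.
\end{itemize}
Theorem~\ref{opt} and Corollary~\ref{cor} give matching lower bounds. Optimality there refers to classes of systems, and a particular system may do better.

The analytic case follows from the inequalities of \cite{Mi,ACM}, applied at the first time when the orbit has moved by a fixed fraction of its initial norm. The non-analytic case starts, like \cite{LRT}, from the Laplace transform of the orbit and the Phragm\'en--Lindel\"of principle. The additional ingredient is a version of that principle on a disc of finite radius, with no loss in the scale (Lemma~\ref{PL}).

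For the Ornstein--Uhlenbeck equation with its invariant measure, the exponents in \cite{ACM,CM} are less than $1$ and deteriorate with the angle of analyticity. With Lebesgue measure, Chorfi and Maniar \cite{CM} obtain the exponent $1$ for data bounded in $D(A)$, using also the time derivative of the observation. For thick observation sets we obtain the exponent $2\epsilon$ in both spaces, with data in $H^{2\epsilon}(\R^N)$ in the second one. It is optimal if the set is not dense.

Section~\ref{sec2} contains the tools and the hypotheses. The stability theorem and its optimality are proved in Section~\ref{sec3}. Section~\ref{sec4} treats the Ornstein--Uhlenbeck equation.

\section{Preliminaries}\label{sec2}
The letters $c,C$ denote positive constants that may change from line to line. We set $K=\sup_{0\le t\le\theta}\|\e^{tA}\|\ge1$.

\textbf{Fractional powers.} We need the formula
\begin{equation}\label{gamma}
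(\lambda_0-A)^{-\epsilon}=\frac1{\Gamma(\epsilon)}\int_0^\infty r^{\epsilon-1}\e^{r(A-\lambda_0)}\dd r
\end{equation}
and the moment inequality $\|x\|_{\epsilon'}\le C\|x\|^{1-\epsilon'/\epsilon}\|x\|_\epsilon^{\epsilon'/\epsilon}$ for $0<\epsilon'<\epsilon$. Both hold for every $C_0$-semigroup, see \cite{Ha}. For $x\ne0$, define the exit time
\[
s_x=\inf\{s>0:\|\e^{sA}x-x\|\ge\|x\|/4\}\in(0,\infty].
\]

\begin{lemma}\label{exit}
For each $\epsilon>0$ there is $C$ such that $\|x\|\le Cs_x^\epsilon\|x\|_\epsilon$ for all nonzero $x\in X_\epsilon$ with $s_x\le\theta$.
\end{lemma}

\begin{proof}
Let $\epsilon<1$ and $0<s\le\theta$. By \eqref{gamma},
\[
\e^{s(A-\lambda_0)}x-x=\frac1{\Gamma(\epsilon)}\int_0^\infty\bigl(\mathbf 1_{r>s}(r-s)^{\epsilon-1}-r^{\epsilon-1}\bigr)\e^{r(A-\lambda_0)}(\lambda_0-A)^\epsilon x\dd r .
\]
The scalar kernel has $L^1$ norm $2s^\epsilon/\epsilon$, and $\|\e^{sA}-\e^{s(A-\lambda_0)}\|\le K\lambda_0s$. Hence $\|\e^{sA}x-x\|\le Cs^\epsilon\|x\|_\epsilon$, and we take $s=s_x$. For $\epsilon\ge1$, the case $\epsilon=1/2$ and the moment inequality give
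$\|x\|\le Cs_x^{1/2}\|x\|^{1-1/(2\epsilon)}\|x\|_\epsilon^{1/(2\epsilon)}$, which is the claim.
\end{proof}

\textbf{Harmonic measure in a half-disc.} On $\{|z|<1,\ \Re z>0\}$ consider
\[
\chi(z)=\frac4\pi\Re\arctan z=\frac2\pi\arctan\frac{2\Re z}{1-|z|^2}.
\]
This harmonic function has boundary values $0$ on the open diameter and $1$ on the open semicircle. Moreover,
\begin{equation}\label{chi}
0\le\chi(z)\le\tfrac4\pi\arctan|z|\le2|z|.
\end{equation}

\textbf{Hypotheses on the generator.} We assume one of two conditions. The first is the one used in \cite{ACM}.

\smallskip\noindent\textbf{(A)} For some $\psi\in(0,\pi/2]$, the semigroup is analytic in $\Sigma_\psi=\{z\neq0:|\arg z|<\psi\}$ and strongly continuous on $\overline\Sigma_\psi$, where $\|\e^{zA}\|\le K_0\e^{\omega_0\Re z}$ with $K_0\ge1$ and $\omega_0\ge0$.

\smallskip
In this case we set $\phi=\pi/(2\psi)$ and $n(\Lambda)=1$ for $\Lambda\ge1$.

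For the second condition, let $m\colon[1,\infty)\to[1,\infty)$ be continuous and non-decreasing, with $r/m(r)$ strictly increasing to infinity. Let $J\ge1$ and
\[
\tfrac\pi2=\vartheta_0<\vartheta_1<\dots<\vartheta_J<\vartheta_{J+1}=\tfrac{3\pi}2,\qquad \alpha=\max_{0\le j\le J}(\vartheta_{j+1}-\vartheta_j)<\pi .
\]

\noindent\textbf{(R)} There is $r_0\ge1$ such that every $\lambda=r\e^{\ii\vartheta_j}$ with $r\ge r_0$ and $1\le j\le J$ belongs to the resolvent set of $A$, and
\[
\|\lambda(\lambda-A)^{-1}\|\le\e^{m(r)}.
\]

Nothing is assumed about the spectrum between the rays. In this case we set, for $\Lambda\ge1$,
\[
\phi=\frac\pi{\pi-\alpha},\qquad n(\Lambda)=m(\rho),\quad\text{where }\ \frac\rho{m(\rho)}=\Lambda .
\]
The function $n$ is non-decreasing. Considering $r\ge\rho$ and $r\le\rho$ separately, we see that
\begin{equation}\label{mn}
\min\{n(\Lambda),r/\Lambda\}\le m(r),\qquad r,\Lambda\ge1.
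\end{equation}

Under either hypothesis, we define
\begin{equation}\label{WE}
W(\Lambda,t)=\begin{cases}0,&t\Lambda<1,\\ n(\Lambda)(t\Lambda)^\phi,&t\Lambda\ge1,\end{cases}
\qquad
E(\Lambda)=\inf_{0<t\le\theta}\bigl\{\log\kappa(t)+W(\Lambda,t)\bigr\}.
\end{equation}

\section{Logarithmic stability}\label{sec3}
In view of Lemma~\ref{exit}, the task is to show that an orbit which becomes very small must leave its initial state early. We shall find constants $C_1,\Lambda_1\ge1$ such that, for $\Lambda\ge\Lambda_1$, $0<t\le\theta$ and $\|x\|=1$,
\begin{equation}\label{key}
\|\e^{tA}x\|\le\tfrac12\e^{-W(\Lambda,t)}\quad\Longrightarrow\quad s_x\le C_1/\Lambda .
\end{equation}
Note that the premise always implies $s_x\le t$.

\subsection{Analytic semigroup case}
Under (A), Miller's inequality \cite{Mi} and the lower bound for the harmonic function in \cite[Section 3]{ACM} give the following. If $\|x\|=1$, $0<s\le t\le\theta$ and $\|\e^{tA}x\|\le1$, then
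\begin{equation}\label{miller}
\|\e^{sA}x\|\le K_0\e^{\omega_0\theta}\|\e^{tA}x\|^{c_\psi(s/t)^\phi},\qquad c_\psi=\frac2\pi\Bigl(\frac\psi{\sin\psi}\Bigr)^\phi .
\end{equation}

\begin{lemma}\label{keyA}
Hypothesis \textup{(A)} implies \eqref{key}.
\end{lemma}

\begin{proof}
If $t\Lambda<1$, use $s_x\le t$. Otherwise, \eqref{miller} at $s=s_x$ gives
$3/4\le K_0\e^{\omega_0\theta}\exp(-c_\psi(s_x\Lambda)^\phi)$, which bounds $s_x\Lambda$.
\end{proof}

\subsection{General case: resolvent bounds on rays}
The orbit need no longer be analytic in time, so we work with its Laplace transform. Put $q=\pi/\alpha>1$, and note that $(q-1)(\phi-1)=1$.

\begin{lemma}\label{PL}
There are $R_0,V_0\ge1$, depending only on the angles $\vartheta_j$, with the following property. Let $0<d\le1$ and $R\ge R_0$. Let $v\colon\C\to[0,\infty)$ be continuous and subharmonic, and suppose that
\begin{enumerate}
\item[(i)] $v(z)=0$ for $\Re z\ge d$;
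\item[(ii)] $v(r\e^{\ii\vartheta_j})\le r$ for $1\le r\le2R$ and $1\le j\le J$;
\item[(iii)] $v(z)\le R^q$ for $|z|\le2R$.
\end{enumerate}
Then $v\le2V_0d$ on the interval $[0,d]$.
\end{lemma}

\begin{proof}
Set $z_0=d\e^{\ii\vartheta_1}/\cos\vartheta_1$, $z_J=d\e^{\ii\vartheta_J}/\cos\vartheta_J$, and $z_j=0$ for $0<j<J$. Then $|z_j|\le b:=1/\min(|\cos\vartheta_1|,|\cos\vartheta_J|)$. The sectors
\[
U_j=z_j+\{r\e^{\ii\vartheta}:r\ge0,\ \vartheta_j\le\vartheta\le\vartheta_{j+1}\},\qquad 0\le j\le J,
\]
cover the half-plane $\Re z\le d$. Indeed, $U_0$ is its part above the line $\R\e^{\ii\vartheta_1}$, $U_J$ is its part below the line $\R\e^{\ii\vartheta_J}$, and the remaining points satisfy $\vartheta_1<\arg z<\vartheta_J$. Put
\[
V=\max_{|z|\le2b}v(z),\qquad c_0=\cos(\alpha/2),\qquad R_0=2b+4b/c_0 .
\]
On $U_j$ we use the coordinate $\zeta=(z-z_j)\e^{-\ii(\vartheta_j+\vartheta_{j+1})/2}$. Since $|\arg\zeta|\le\alpha/2$, we have $\Re\zeta\ge c_0|\zeta|$ and $\Re(1/\zeta)\ge c_0/|\zeta|$. In the interior of $U_j\cap\{|\zeta|\le R\}$, which lies in the disc $|z|\le2R$, we compare $v$ with the harmonic function
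\[
h=b+\frac1{c_0}\Re\Bigl(\zeta+\frac{2bV}\zeta\Bigr)+R^q\chi\bigl((\zeta/R)^q\bigr).
\]
There are three kinds of boundary points.
\begin{itemize}
\item On the straight sides with $|z|>b$, (i) or (ii) gives $v\le|z|\le b+|\zeta|\le\liminf h$.
\item On the straight sides with $|z|\le b$, we have $|\zeta|\le2b$, so $v\le V\le\liminf h$.
\item On the open arc, (iii) gives $v\le R^q\le\liminf h$.
\end{itemize}
The maximum principle and \eqref{chi} yield
\[
v(z)\le b+\frac{|\zeta|}{c_0}+\frac{2bV}{c_0|\zeta|}+2|\zeta|^q,\qquad z\in U_j,\quad 0<|\zeta|\le R.
\]
On the circle $|z|=b+4b/c_0$ we have $4b/c_0\le|\zeta|\le R_0$. Together with (i), this gives $v\le b+R_0/c_0+V/2+2R_0^q$ on the whole circle. By the maximum principle, $V$ obeys the same bound. Hence
\[
V\le V_0:=2(b+R_0/c_0+2R_0^q).
\]
Finally, the half-disc $\{|z-d|<1,\ \Re z<d\}$ lies in $\{|z|\le2b\}$, and $v$ vanishes on its diameter. Thus $v(z)\le V_0\chi(d-z)\le2V_0|d-z|$ there, and the claim follows by continuity.
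\end{proof}

\begin{lemma}\label{keyR}
Hypothesis \textup{(R)} implies \eqref{key}.
\end{lemma}

\begin{proof}
Take $\Lambda_1=2R_0r_0$, assume the premise of \eqref{key}, and put
\[
\Lambda'=\frac\Lambda{2R_0},\qquad n=n(\Lambda'),\qquad \rho=n\Lambda',\qquad \tau=t\Lambda' .
\]
If $\tau<1$, then $s_x\le t\le2R_0/\Lambda$. So let $\tau\ge1$. Since $\phi\ge1$ and $n(\cdot)$ is non-decreasing,
\begin{equation}\label{small}
\|\e^{tA}x\|\le\exp(-2R_0n\tau^\phi).
\end{equation}
The entire function $F(\lambda)=\int_0^t\e^{-\lambda s}\e^{sA}x\dd s$ takes its values in $D(A)$ and satisfies
\begin{equation}\label{res}
(\lambda-A)F(\lambda)=x-\e^{-\lambda t}\e^{tA}x .
\end{equation}
We check the assumptions of Lemma~\ref{PL} for
\[
v(z)=\frac1{3n}\log^+\frac{\Lambda'\|F(\rho z)\|}K,\qquad d=\frac1n,\qquad R=R_0\tau^{\phi-1}.
\]
The function $v$ is continuous and subharmonic. Condition (i) holds because $\|F(\lambda)\|\le K/\Lambda'$ for $\Re\lambda\ge\Lambda'$.

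For (ii), let $\lambda=\rho r\e^{\ii\vartheta_j}$ with $1\le r\le2R$. Then $|\lambda|\ge\Lambda'\ge r_0$ and $t|\lambda|\le2R_0n\tau^\phi$. By \eqref{small}, the right side of \eqref{res} has norm at most $2$. Since $m(\rho r)\le rm(\rho)=rn$, hypothesis (R) gives $\Lambda'\|F(\lambda)\|\le2\e^{nr}\le\e^{3nr}$.

For (iii), let $|z|\le2R$. The definition of $F$ gives $\Lambda'\|F(\rho z)\|/K\le\tau\e^{2Rn\tau}\le\e^{3Rn\tau}$. Thus $v(z)\le R\tau\le R^q$, because $R^{q-1}\ge\tau$.

The factor $d=1/n$ in the conclusion of Lemma~\ref{PL} cancels the normalization of $v$, and we obtain
\begin{equation}\label{Fbound}
\|F(\lambda)\|\le K\e^{6V_0}/\Lambda',\qquad 0\le\lambda\le\Lambda'.
\end{equation}
Now take $\lambda=\ell/s_x$ with $\ell=\log(4K+3)$. Splitting the integral at $s_x\le t$, we find
\[
\lambda\|F(\lambda)\|\ge\tfrac34(1-\e^{-\ell})-K\e^{-\ell}=\tfrac12 .
\]
Either $\lambda>\Lambda'$, or \eqref{Fbound} applies. In both cases $\lambda\ge\Lambda'/(2K\e^{6V_0})$, so $s_x\le C_1/\Lambda$.
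\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \textup{(A)} or \textup{(R)}, and let $\epsilon>0$. There are constants $C,\Lambda_1$ such that, for all $u_0\in X_\epsilon$, $\Lambda\ge\Lambda_1$ and $0<t\le\theta$,
\begin{equation}\label{back}
\|u_0\|\le\max\bigl\{2\e^{W(\Lambda,t)}\|u(t)\|,\ C\Lambda^{-\epsilon}\|u_0\|_\epsilon\bigr\}.
\end{equation}
If the system is final state observable with cost $\kappa$, as in \eqref{obs}, then
\begin{equation}\label{stab}
\|u_0\|\le\max\bigl\{2\e^{E(\Lambda)}\|\Obs u\|_{L^2(0,\theta;Y)},\ C\Lambda^{-\epsilon}\|u_0\|_\epsilon\bigr\}.
\end{equation}
In particular, assume $(\mathrm O_\beta)$ with $0<\beta\le\infty$. Then \eqref{data} with $L\ge2$ implies
\begin{equation}\label{rate}
\|u_0\|\le C'M\,G(L)^{-\epsilon},
\end{equation}
with $C'$ independent of $u_0,M,L$, in each of the following cases, where $k\ge1$.
\begin{enumerate}
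\item[(a)] Under \textup{(A)}, or under \textup{(R)} with $m\equiv k$,
\[G(L)=L^{\frac1\phi+\frac1\beta}.\]
\item[(b)] Under \textup{(R)} with $m(r)=k(1+\log r)$,
\[G(L)=L^{\frac1\phi+\frac1\beta}(\log L)^{-\frac1\phi}.\]
\item[(c)] Under \textup{(R)} with $m(r)=kr^\gamma$, $0<\gamma<1$,
\[G(L)=\max\Bigl\{L^{\frac1\beta},\,L^{\frac{1+\phi/\beta}{\phi+\nu}}\Bigr\},\qquad \nu=\frac\gamma{1-\gamma}.\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under the hypotheses of \cite{ACM}, and for small nonzero observations, \eqref{rate} reads
\[
\|u_0\|\le C'M\Bigl(\log\frac M{\|\Obs u\|_{L^2(0,\theta;Y)}}\Bigr)^{-2\psi\epsilon/\pi}.
\]
The exponent exceeds every exponent in \eqref{old}, by a factor greater than $4\epsilon$ when $1/2\le\epsilon<1$. The resolvent condition of \cite{LRT} falls under (b), and that of \cite{Re1,Re2} under (c). For instance, a polynomial resolvent bound on the negative real axis alone, together with $(\mathrm O_\infty)$, gives the rate $(\log L/L)^{\epsilon/2}$.
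\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\|u_0\|=1$ in \eqref{back}. If the first term of the maximum is less than $1$, then $s_{u_0}\le\min(\theta,C_1/\Lambda)$ by Lemma~\ref{keyA} or Lemma~\ref{keyR}. Lemma~\ref{exit} then bounds $\|u_0\|$ by the second term. To get \eqref{stab}, insert \eqref{obs} and take the infimum over those $t$ for which $\kappa(t)<\infty$.

In cases (a), (b) and (c), respectively, $n(\Lambda)$ is constant, is asymptotic to $k\log\Lambda$, and equals $k(k\Lambda)^\nu$. Fix $c_1,c_2>0$ and let $t=c_1L^{-1/\beta}$. Substitution in \eqref{WE} shows that there are a small constant $h_1>0$ and a large constant $h_2$ such that
\begin{equation}\label{balance}
W(h_1G(L),t)\le c_2L\le W(h_2G(L),t)\qquad\text{for all large }L .
\end{equation}
In case (c) with $G(L)=L^{1/\beta}$, the first inequality holds because $th_1G(L)<1$.

Take $t=(4c_*/L)^{1/\beta}$ if $\beta<\infty$, and $t=\theta$ otherwise. For large $L$ we have $t\le\theta$ and $\log\kappa(t)\le L/4$. So \eqref{balance} with $c_2=1/4$ gives $E(h_1G(L))\le L/2$, and \eqref{stab} yields
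\[
\|u_0\|\le\max\{2M\e^{-L/2},\ CMG(L)^{-\epsilon}\}.
\]
For $L$ in a bounded interval, \eqref{rate} follows from $\|u_0\|\le C\|u_0\|_\epsilon$.
\end{proof}

\begin{remark}
The requirement $m(r)=o(r)$ cannot be relaxed to $m(r)=O(r)$. The generator of the nilpotent shift on $L^2(0,\theta)$ satisfies $\|(\lambda-A)^{-1}\|\le\theta\e^{\theta|\lambda|}$ on all of $\C$. Since $\e^{\theta A}=0$, it is final state observable in time $\theta$ with $\Obs=0$.
\end{remark}

\subsection{Optimality}
The examples are built from convolution operators on $L^2(0,1)$. Let $g$ be bounded and holomorphic on $\C_\sigma=\{\Re z>\sigma\}$ for some $\sigma\ge0$. If $f\in L^2(0,1)$ has Laplace transform $\mathcal Lf$, the Paley--Wiener theorem shows that $g\,\mathcal Lf$ is the Laplace transform of a function in $\e^{\sigma x}L^2(0,\infty)$. We denote its restriction to $(0,1)$ by $g(\partial)f$. It does not depend on $\sigma$, and Plancherel's theorem gives
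\begin{equation}\label{calc}
\|g(\partial)\|\le\e^\sigma\sup_{\C_\sigma}|g| .
\end{equation}
The map $g\mapsto g(\partial)$ is multiplicative, because multiplication by $g$ preserves $\e^{-z}H^2(\C_\sigma)$.

\begin{lemma}\label{block}
Let $S\subset\C_0$ be an open sector with vertex $0$ and opening $a\pi$, where $0<a<1$, and put $\phi=1/(1-a)$. For each real $n\ge1$ there is a generator $A_n$ of a contraction semigroup on $L^2(0,1)$ with the following properties. All constants are independent of $n$ and $\tau$, and $C_0\ge1$.
\begin{enumerate}
\item[(i)] If $\lambda\ne0$ and $-\lambda\notin S$, then $\lambda$ is in the resolvent set of $A_n$ and
\[\|\lambda(\lambda-A_n)^{-1}\|\le C(1+|\lambda|)^{1/a}\e^{C\min(n,|\lambda|)}.\]
\item[(ii)] For each $\tau\ge1$ there is a unit vector $f\in\bigcap_lD(A_n^l)$ such that
\[\|(1-A_n)^lf\|\le C(l)\quad(l\in\mathbb N),\qquad \|\e^{C_0\tau A_n}f\|\le C\e^{-n\tau^\phi}.\]
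\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the symbol.} Write $S=\{-\frac\pi2+\pi p_-<\arg w<\frac\pi2-\pi p_+\}$, where $p_\pm\ge0$ and $p_++p_-=1-a$. Using principal branches on $\C_0$, set
\[
\Phi(z)=z(1+\ii z)^{-p_+}(1-\ii z)^{-p_-},\qquad \Phi_n(z)=n\Phi(z/n).
\]
We have $0<\arg(1+\ii z)<\arg z+\frac\pi2$ and $\arg z-\frac\pi2<\arg(1-\ii z)<0$. Hence $\Re\Phi\ge0$. Moreover,
\begin{equation}\label{size}
|\Phi_n(z)|\ge\tfrac12\min(|z|,n)\ \text{ on }\C_0,\qquad |\Phi_n(z)|\le2|z|^2\ \text{ on }\C_1 .
\end{equation}
The first bound follows from $|1\pm\ii z|\le1+|z|$. The second follows from $|1\pm\ii z/n|\ge\max(1-|z|/n,1/n)\ge1/(2|z|)$ on $\C_1$.

The bisector of $S$ has argument $\eta=\pi(p_--p_+)/2$. As $|z|\to\infty$,
\[
\zeta:=z(1-\ii/z)^{-p_+/a}(1+\ii/z)^{-p_-/a}=z+O(1).
\]
We can therefore fix $s_0\ge1$ such that $\Phi(z)=\e^{\ii\eta}\zeta^a$, $\Re\zeta\ge\frac12\Re z$ and $\frac12|z|\le|\zeta|\le2|z|$ on $\C_{s_0}$. There the distance from $\Phi(z)$ to $\C\setminus S$ equals $|\zeta|^a\sin(a(\frac\pi2-|\arg\zeta|))$. By concavity of the sine, this is at least $a|\zeta|^{a-1}\Re\zeta$. Thus
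\begin{equation}\label{dist}
|\Phi(z)|\ge c|z|^a,\qquad \Re\Phi(z)\ge\operatorname{dist}(\Phi(z),\C\setminus S)\ge c|z|^{a-1}\Re z\qquad\text{on }\C_{s_0}.
\end{equation}

\emph{Step 2: the resolvent.} By \eqref{calc} with $\sigma=0$ and dominated convergence, the operators $(\e^{-t\Phi_n})(\partial)$ form a strongly continuous contraction semigroup. Its generator $A_n$ satisfies $(1-A_n)^{-1}=(1+\Phi_n)^{-1}(\partial)$. By the resolvent identity, $(\lambda-A_n)^{-1}$ exists and equals $(\lambda+\Phi_n)^{-1}(\partial)$ whenever the latter symbol is bounded on some $\C_\sigma$.

If $0<|\lambda|\le n/4$, then $|\Phi_n|\ge2|\lambda|$ on $\C_{4|\lambda|}$ by \eqref{size}. Hence $\|\lambda(\lambda-A_n)^{-1}\|\le\e^{4|\lambda|}$.

Now let $|\lambda|>n/4$ and $-\lambda\notin S$. Put $w=\lambda/n$ and take $z\in\C_{s_0}$. If $|\Phi(z)|\ge2|w|$, then $|w+\Phi(z)|\ge|w|$. Otherwise \eqref{dist} gives first $|z|\le C|w|^{1/a}$ and then $|w+\Phi(z)|\ge c|w|^{1-1/a}$. So \eqref{calc} with $\sigma=ns_0$ yields $\|\lambda(\lambda-A_n)^{-1}\|\le C\e^{ns_0}(1+|w|^{1/a})$. This proves (i).

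\emph{Step 3: the data.} Fix $0\le f_0\in C_c^\infty(0,\frac12)$ with integral $1$. Set
\[
s=s_0\tau^\phi,\qquad \sigma=ns,\qquad g(z)=\Bigl(1+\frac z{4\sigma}\Bigr)^{-\sigma},\qquad f=g(\partial)f_0 .
\]
The function $g$ is the Laplace transform of a Gamma density with mean $1/4$. By Markov's inequality, that density has mass at least $1/2$ on $(0,\frac12)$. Hence $\|f\|\ge\int_0^1f\ge1/2$, and it suffices to prove the bounds in (ii) for this $f$ and then normalize.

The operator $(1-A_n)^{-l}$ maps $\bigl((1+\Phi_n)^lz^{-2l}g\bigr)(\partial)f_0^{(2l)}$ to $f$. By \eqref{size} and $|g|\le1$, this symbol is bounded by $3^l$ on $\C_1$. So $\|(1-A_n)^lf\|\le\e\,3^l\|f_0^{(2l)}\|$.

Finally, let $z\in\C_s$. If $|z|\ge30s$, then $|g(nz)|\le\e^{-2\sigma}$. If $|z|\le30s$, then $\Re\Phi(z)\ge c's^a$ by \eqref{dist}. Since $s^{1-a}=s_0^{1-a}\tau$, the choice $C_0=\max(1,2s_0^{1-a}/c')$ gives $C_0\tau n\Re\Phi(z)\ge2\sigma$. Thus $|\e^{-C_0\tau\Phi_n}g|\le\e^{-2\sigma}$ on $\C_\sigma$. By \eqref{calc}, $\|\e^{C_0\tau A_n}f\|\le\e^{-\sigma}\|f_0\|$, and $\sigma\ge n\tau^\phi$.
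\end{proof}

The next theorem shows that \eqref{stab} is optimal up to constant factors in $\Lambda$, $E$ and $m$, for a general cost and a general resolvent growth subject to mild lower bounds.

\begin{theorem}\label{opt}
Let $\kappa\colon(0,\theta]\to[1,\infty]$ be non-increasing, with $\kappa(\theta)<\infty$ and $\inf_tt^2\kappa(t)>0$. Prescribe either an angle $\psi\in(0,\pi/2]$, or rays and a function $m$ as in \textup{(R)} with $\log r=O(m(r))$. Define $E$ from these data by \eqref{WE}. Then there are Hilbert spaces $X,Y$, a contraction semigroup on $X$ and $\Obs\in\mathcal L(X,Y)$ such that:
\begin{enumerate}
\item[(i)] in the first case \textup{(A)} holds with $K_0=1$ and $\omega_0=0$, and in the second \textup{(R)} holds with $m$ replaced by a constant multiple of $m$;
\item[(ii)] the observability inequality \eqref{obs} holds;
\item[(iii)] for each $\Lambda\ge1$ there is $u_0$ with
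\[
\|u_0\|=1,\qquad \|u_0\|_\epsilon\le C_\epsilon\Lambda^\epsilon\quad(\epsilon>0),\qquad \|\Obs u\|_{L^2(0,\theta;Y)}\le C\e^{-E(\Lambda)/4},
\]
where $C_\epsilon$ and $C$ do not depend on $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the generator.} In the case of rays, use Lemma~\ref{block} with $-S$ equal to a widest gap $\{\vartheta_j<\arg\lambda<\vartheta_{j+1}\}$. Then $a=\alpha/\pi$, and the two definitions of $\phi$ agree.

In the analytic case only $n=1$ is needed. If $\psi<\pi/2$, take $a=1-2\psi/\pi$ and $S=\Sigma_{a\pi/2}$, and use the symbol $\Phi(z)=z^a$ instead. It satisfies \eqref{size} and \eqref{dist}, so Lemma~\ref{block}(ii) remains valid, with $\phi=\pi/(2\psi)$. Since $\Re(wz^a)\ge0$ for $w\in\overline\Sigma_\psi$ and $z\in\C_0$, the semigroup satisfies (A) with $K_0=1$ and $\omega_0=0$. If $\psi=\pi/2$, the same properties hold for $A_1=-I$ and $C_0=1$.

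In all cases, put
\[
X=\bigoplus_{j\ge0}L^2(0,1),\qquad A=\bigoplus_{j\ge0}2^{j+1}C_0A_{n(2^j)} .
\]
In the analytic case, (i) passes to the direct sum. In the other case, Lemma~\ref{block}(i) and \eqref{mn} give, on the prescribed rays and for $|\lambda|\ge1$,
\[
\|\lambda(\lambda-A)^{-1}\|\le C(1+|\lambda|)^{1/a}\sup_j\e^{C\min(n(2^j),2^{-j}|\lambda|)}\le\e^{C'm(|\lambda|)} .
\]

\emph{Step 2: the observation.} Let $Y=L^2(0,\theta;X)$ and
\[
(\Obs x)(s)=w(s)\e^{sA}x,\qquad w(s)=\frac3{s\,\kappa(s')},\qquad s'=\min(2s,\theta).
\]
The lower bound on $\kappa$ gives $w(s)\le C\kappa(s')^{-1/2}\le C$, so $\Obs$ is bounded. If $\kappa(t)<\infty$ and $t/2\le s\le t$, then $w(s)\ge3/(t\kappa(t))$. Since $\|u(\cdot)\|$ is non-increasing,
\[
\int_0^t\|\Obs u(r)\|_Y^2\dd r\ge\int_{t/2}^t\int_0^{t-s}w(s)^2\|u(s+r)\|^2\dd r\dd s\ge\frac{9\|u(t)\|^2}{8\kappa(t)^2}.
\]
This proves (ii).

\emph{Step 3: the data.} Given $\Lambda\ge1$, write $E=E(\Lambda)$, choose $j\ge0$ with $\Lambda\le2^j<2\Lambda$, and put
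\[
\tau=\max\bigl\{1,(E/(2n(\Lambda)))^{1/\phi}\bigr\},\qquad t_*=\tau/\Lambda .
\]
Let $u_0$ be the vector of Lemma~\ref{block}(ii) for this $\tau$, placed in the $j$th summand. Then $\|u_0\|_\epsilon\le C_\epsilon\Lambda^\epsilon$ for integer $\epsilon$, and hence for all $\epsilon>0$ by the moment inequality.

If $s\ge t_*/2$, then $2^{j+1}C_0s\ge C_0\tau$, so $\|u(s)\|\le C\e^{-n(\Lambda)\tau^\phi}\le C\e^{-E/2}$. If $s<t_*/2$, then $s'<t_*$ and $W(\Lambda,s')\le E/2$. The definition of $E$ then forces $\log\kappa(s')\ge E/2$, whence $w(s)\le C\e^{-E/4}$. In both cases $w(s)\|u(s+r)\|\le C\e^{-E/4}$ for all $r\ge0$, and (iii) follows.
\end{proof}

\begin{corollary}\label{cor}
Fix $\beta\in(0,\infty]$. Consider case \textup{(a)} of Theorem~\ref{main} under \textup{(A)} with any $\psi$, or case \textup{(b)} or \textup{(c)} with any rays and any $\gamma$. There is a Hilbert space system of that class, for some $k$, which satisfies $(\mathrm O_\beta)$ and has the following property. For each $\epsilon>0$, all $M>0$ and all large $L$, some $u_0$ satisfies \eqref{data} and
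\[
\|u_0\|\ge c_\epsilon M\,G(L)^{-\epsilon}.
\]
In case \textup{(a)} under \textup{(R)}, no exponent larger than $\epsilon(1/\phi+1/\beta)$ is valid for all systems and all $k$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{opt} with the cost in $(\mathrm O_\beta)$. Let $t_0=(c_*/(4L))^{1/\beta}$ if $\beta<\infty$, and $t_0=\theta$ otherwise. For $t<t_0$ we have $\log\kappa(t)\ge4L$. For $t\ge t_0$, \eqref{balance} gives $W(\Lambda,t)\ge4L$ with $\Lambda=h_2G(L)$. Hence $E(\Lambda)\ge4L$. The vector in Theorem~\ref{opt}(iii), multiplied by $M/(C_\epsilon\Lambda^\epsilon)$, has the required properties when $L$ is large.

For the last assertion, repeat the construction with $n\equiv1$ and with a sector $S$ of opening $\alpha'<\alpha$ such that $-\overline S\setminus\{0\}$ lies inside a widest gap. By \eqref{dist}, $|\lambda+\Phi|\ge c|\lambda|$ on $\C_{s_0}$ when $\lambda$ is on a prescribed ray. So (R) holds with a constant $m$. We obtain the lower bound with $\pi/(\pi-\alpha')$ in place of $\phi$, and $\alpha'$ can be taken arbitrarily close to $\alpha$.
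\end{proof}

\section{Application to the Ornstein--Uhlenbeck equation}\label{sec4}
Let $B$ be a real $N\times N$ matrix, and consider
\begin{equation}\label{OU}
\partial_ty=\Delta y+Bx\cdot\nabla y\quad\text{in }(0,\theta)\times\R^N,\qquad y(0)=y_0 .
\end{equation}
The solution is $y(t)=T(t)y_0$, where
\begin{equation}\label{kolm}
T(t)f(x)=(g_t*f)(\e^{tB}x),\qquad \widehat g_t(\xi)=\e^{-\langle Q_t\xi,\xi\rangle},\qquad Q_t=\int_0^t\e^{sB}\e^{sB^*}\dd s .
\end{equation}
Note that $ctI\le Q_t\le CtI$ for $0<t\le\theta$. We work in two settings and refer to \cite{LMP} for their basic properties.

\smallskip\noindent\textbf{Invariant measure.} The eigenvalues of $B$ have negative real parts, and $\mu$ is the probability measure with density proportional to $\exp(-\frac14\langle Q_\infty^{-1}x,x\rangle)$. On $X=L^2_\mu$, $T$ is an analytic contraction semigroup whose generator $A$ has all polynomials in its domain. We take $\|f\|_\epsilon=\|(1-A)^\epsilon f\|$.

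\smallskip\noindent\textbf{Lebesgue measure.} The matrix $B$ is arbitrary and $X=L^2(\R^N)$. In this setting, $\|f\|_\epsilon$ stands for the norm of $H^{2\epsilon}(\R^N)$.

\smallskip
A measurable set $\omega\subset\R^N$ is thick if $\inf_x|\omega\cap(x+[0,\ell]^N)|>0$ for some $\ell>0$. The observation sets in \cite{ACM} are thick. We take $\Obs y=\mathbf 1_\omega y$.

As recalled in the proof below, $(\mathrm O_1)$ holds for thick sets. So in $L^2_\mu$, Theorem~\ref{main} gives the exponent $\epsilon(1+2\psi/\pi)$ for every angle $\psi$ for which (A) holds. The structure of \eqref{OU} allows us to go further and remove the dependence on $\psi$.

\begin{proposition}\label{OUprop}
Let $\omega$ be thick and let $\epsilon>0$. In either setting there is $C$ such that, for $M>0$ and $L\ge2$, the conditions
\begin{equation}\label{OUdata}
\|y_0\|_\epsilon\le M,\qquad \|\mathbf 1_\omega y\|_{L^2(0,\theta;X)}\le M\e^{-L}
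\end{equation}
imply $\|y_0\|\le CML^{-2\epsilon}$. If $\omega$ is not dense, then for all large $L$ some $y_0$ satisfies \eqref{OUdata} and $\|y_0\|\ge cML^{-2\epsilon}$.
\end{proposition}

\begin{proof}
\emph{Step 1: frequency decomposition.} We construct orthogonal projections $P_n$, $n\ge1$, such that for $0<t\le\theta$,
\begin{gather}
\|P_nf\|\le C\e^{Cnt}\|T(t)f\|,\qquad \|(I-P_n)f\|\le Cn^{-\epsilon}\|f\|_\epsilon,\label{P1}\\
\|(I-P_n)T(t)\|\le C\e^{-cnt}.\label{P2}
\end{gather}
With Lebesgue measure, let $P_n$ be the Fourier cutoff to $|\xi|^2\le n$. The three bounds follow from \eqref{kolm} and Plancherel's theorem.

In $L^2_\mu$, let $P_n$ project onto the space $\mathcal P_n$ of polynomials of degree at most $n$. Write
\[
A=\bigl(\Delta-\tfrac12Q_\infty^{-1}x\cdot\nabla\bigr)+B_1x\cdot\nabla,\qquad B_1=B+\tfrac12Q_\infty^{-1}.
\]
On polynomials, the first term is symmetric, with quadratic form $-\|\nabla f\|^2$. The identity $BQ_\infty+Q_\infty B^*=-I$ shows that $B_1Q_\infty$ is a skew-symmetric matrix. Hence $\operatorname{tr}B_1=0$ and $\langle B_1x,Q_\infty^{-1}x\rangle=0$, so the second term is skew-symmetric. Both terms preserve each $\mathcal P_j$. Consequently $A$ and $T(t)$ preserve the spaces $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$, whose orthogonal sum is $L^2_\mu$.

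The substitution $x=2Q_\infty^{1/2}x'$ turns $\mu$ into $\pi^{-N/2}\e^{-|x'|^2}\dd x'$, and $\mathcal H_j$ into the span of the Hermite polynomials of degree $j$. On that span $\|\nabla_{x'}f\|^2=2j\|f\|^2$. Since $\frac{\mathrm d}{\mathrm dt}\|y\|^2=-2\|\nabla y\|^2$, we obtain
\[
\e^{-Cjt}\|f\|\le\|T(t)f\|\le\e^{-cjt}\|f\|,\qquad f\in\mathcal H_j,\quad t\ge0 .
\]
This gives the first bound in \eqref{P1}, and \eqref{P2} for all $t>0$. The second bound in \eqref{P1} then follows from \eqref{gamma}.

\emph{Step 2: the upper bound.} Since $\omega$ is thick,
\begin{equation}\label{spec}
\|P_nf\|\le\e^{C\sqrt n}\|\mathbf 1_\omega P_nf\| .
\end{equation}
With Lebesgue measure this is Kovrijkine's inequality \cite{Ko}. In $L^2_\mu$ it is the inequality for Hermite functions in \cite[Theorem 2.1(iii)]{BJP}, after the above substitution, which preserves thickness.

For a contraction semigroup on $L^2(\R^N)$ and orthogonal projections $P_n$, the Lebeau--Robbiano theorem of \cite[Theorem 2.1]{BP} states that \eqref{P2} and \eqref{spec} imply
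\[
\|y(t)\|\le C\e^{C/t}\|\mathbf 1_\omega y\|_{L^2(0,t;X)} .
\]
See \cite[Theorem 1.6]{BJP} for measurable $\omega$. With Lebesgue measure we apply it to $\e^{t\operatorname{tr}B/2}T(t)$. In $L^2_\mu$ we first conjugate by the square root of the density of $\mu$. This recovers $(\mathrm O_1)$, which is known from \cite{AB,BJP}. Combining it with \eqref{P1} and \eqref{OUdata}, we get
\[
\|y_0\|\le CM\e^{Cnt+C/t-L}+CMn^{-\epsilon},\qquad 0<t\le\theta .
\]
For large $L$, choose $t=n^{-1/2}$ and $n=\lfloor cL^2\rfloor$ with $c$ small. For bounded $L$, use $\|y_0\|\le CM$.

\emph{Step 3: the lower bound.} We test the estimate on Gaussian wave packets, as is customary for heat equations. Suppose that $\omega$ misses the ball of center $x_0$ and radius $4r$. For large $k$, set
\[
f_k(x)=\exp(-k|x-x_0|^2+\ii kx_1).
\]
In both settings, $\|f_k\|\ge ck^{-N/4}$, and differentiation gives $\|f_k\|_l\le C(l)k^{2l-N/4}$ for integers $l$. By interpolation, $\|f_k\|_\epsilon\le C_\epsilon k^{2\epsilon}\|f_k\|$.

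Let $e_1$ be the first coordinate vector. For $1/k\le t\le\theta$, Fourier inversion in \eqref{kolm} gives
\[
\|T(t)f_k\|_{L^\infty}\le Ck^{-N/2}\int_{\R^N}\exp\Bigl(-\frac{c|\xi|^2}k-\frac{|\xi-ke_1|^2}{4k}\Bigr)\dd\xi\le C\e^{-c'k}.
\]
For $0<t\le1/k$ and $x\in\omega$, we have $|\e^{tB}x-x_0|\ge2r$ when $k$ is large. Therefore
\[
|T(t)f_k(x)|\le\e^{-kr^2}+\int_{|z|\ge r}g_t(z)\dd z\le C\e^{-c'k}.
\]
It follows that $\|\mathbf 1_\omega T(\cdot)f_k\|_{L^2(0,\theta;X)}\le C\e^{-c'k/2}$. With Lebesgue measure we use here also $\|T(t)f_k\|_{L^1}\le C$. It remains to take $y_0=Mf_k/(C_\epsilon k^{2\epsilon}\|f_k\|)$, with $k$ a sufficiently large fixed multiple of $L$.
\end{proof}

\begin{remark}
a) The Lebesgue case of Proposition~\ref{OUprop} gives the estimate for data in $H^{2\epsilon}(\R^N)$ that is asked for in the closing remarks of \cite{ACM}. No time derivative of the observation is needed.

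b) A linear change of variables extends the proposition to $\operatorname{div}(Q\nabla)+Bx\cdot\nabla$, for any constant real symmetric positive definite matrix $Q$.
\end{remark}

\section{Conclusion}
For final state observable systems satisfying (A) or (R), the stability of the initial state is controlled by the function $E$ in \eqref{WE}. It combines the cost of observation, an angle and the growth of the resolvent. In the analytic class, the best exponent is $2\psi\epsilon/\pi$ under $(\mathrm O_\infty)$ and $\epsilon(2\psi/\pi+1/\beta)$ under $(\mathrm O_\beta)$. Without analyticity, a subexponential resolvent bound on a single ray still gives a stability estimate, whereas an exponential bound does not even give uniqueness. The Ornstein--Uhlenbeck equation on a thick, non-dense observation set has best exponent $2\epsilon$, regardless of its angle of analyticity.

\end{document}
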